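# Universality and Undecidability of Individual Key Rates in Vector Linear Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vector linear secure aggregation, a server must recover a linear function $\mathbf F[W_1;\ldots;W_K]$ of the data of $K$ users and learn nothing about a second linear function $\mathbf G[W_1;\ldots;W_K]$. Yuan–Sun asked how long the individual keys must be, and Hu–Ulukus gave a polyhedral achievable region. We show that the exact capacity region has no decidable description in general. Our results hold over every fixed finite field, with a single protected function, and with arbitrary nonlinear schemes allowed. First, every nonempty subset of $[0,1]^n$ cut out by a recursively enumerable family of rational linear inequalities is an affine section of some capacity region. Second, there is a fixed instance for which membership of rational tuples in the region is undecidable, and one for which validity of linear converse bounds is undecidable. Third, given $(\mathbf F,\mathbf G)$, it is undecidable whether the Hu–Ulukus region attains the minimum sum of key rates, and whether the minimum common key rate is at most a given rational number. These are exact questions; we do not settle whether the region can be approximated.

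## I. Introduction

In secure summation, $K$ users mask their data with correlated keys so that a server learns the sum and nothing else. The optimal rates are known, and each user needs one key symbol per data symbol [1]. Yuan and Sun [2] replaced the sum by a linear function $\mathbf F\mathbf W$ and required secrecy only for another linear function $\mathbf G\mathbf W$. They found the optimal communication rate and total key rate, and left the individual key rate open.

Hu and Ulukus [3] studied the region of individual key rates $(R_1,\ldots,R_K)$. They showed that keys can be confined to a set $\mathcal I$ of users exactly when it satisfies the *rank-increment condition*
$$\mathrm{rank}([\mathbf F_{\mathcal I};\mathbf G_{\mathcal I}])=\mathrm{rank}(\mathbf F_{\mathcal I})+N, \tag{1}$$
where $N$ is the number of rows of $\mathbf G$. Time-sharing among such sets gives an achievable polyhedron whose vertices are corner points of the capacity region. One would like to know when this polyhedron is optimal, and which rank conditions describe the rest of the region.

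In this work, we show that no such description exists, even for $N=1$. A section of the region can be any nonempty convex subset of a cube whose defining inequalities a program can list. No algorithm decides whether the polyhedron of [3] is optimal for the sum of the key rates.

The closest earlier results concern general entropy and rank functions. Undecidability is known for network coding and conditional information inequalities [4], [5], for limits of entropy functions [6], and for unconditional information and rank inequalities [7] (see also [8]). Arbitrary effectively closed convex subsets of a cube are represented by entropy and rank cones in [9]. Those constructions use joint entropies of tuples, with coefficients of both signs. The present problem has much less freedom. Each key length bounds the entropy of one linear form from above, and for $N=1$ security bounds just one form from below. Our main contribution is a converse that recovers matrix equations from these constraints alone, for nonlinear schemes, with error linear in the excess key rate. It combines a Shannon-type argument with the polynomial Freiman–Ruzsa theorem [10].

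*Notation:* We fix a finite field $\mathbb F_q$ of characteristic $p$. Entropies are in base $p$. Dimensions and linear maps are over $\mathbb F_p$ unless stated otherwise. We write $[n]=\{1,\ldots,n\}$, $[0:n]=\{0,\ldots,n\}$ and $\mathbb N=\{0,1,\ldots\}$. For $\nu\in\mathbb N^s$, $|\nu|=\sum_j\nu_j$ and $z^\nu=\prod_jz_j^{\nu_j}$. The standard basis vectors are $\mathbf e_i$, and $\mathbf E_{ij}=\mathbf e_i\mathbf e_j^T$. A matrix $\Pi$ is an idempotent if $\Pi^2=\Pi$.

## II. Problem Statement

### A. System Model

We use the model of [2], [3]. An *instance* consists of $\mathbf F\in\mathbb F_q^{M\times K}$ and $\mathbf G\in\mathbb F_q^{N\times K}$, where $\mathrm{rank}([\mathbf F;\mathbf G])=M+N$ and $\mathbf F$ has no zero column. User $k$ holds data $W_k\in\mathbb F_q^L$ and a key $Z_k\in\mathbb F_q^{L_k}$. The stack $\mathbf W=[W_1;\ldots;W_K]$ is uniform and independent of the keys, which may be arbitrarily correlated. User $k$ sends a function $X_k$ of $(W_k,Z_k)$, of any length. We require
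$$\text{[Correctness]}\ \ H(\mathbf F\mathbf W\mid X_{[K]})=0,\qquad \text{[Security]}\ \ I(\mathbf G\mathbf W;X_{[K]}\mid\mathbf F\mathbf W)=0 .$$

### B. Key Rates

The *capacity region* $\mathfrak R$ is the closure of the set of tuples $(L_1/L,\ldots,L_K/L)$ of correct and secure schemes. Define
$$R^*_{\mathsf{sum}}=\min_{R\in\mathfrak R}\sum_kR_k,\qquad R^*_{\mathsf{sym}}=\min_{R\in\mathfrak R}\max_kR_k .$$
The second quantity is the optimal individual key rate as defined in [2]. Let $R^{\mathsf{HU}}_{\mathsf{sum}}$ be the least size of a set satisfying (1). This is the minimum sum rate in the region of [3], so $R^*_{\mathsf{sum}}\le R^{\mathsf{HU}}_{\mathsf{sum}}$.

### C. Instances with One Protected Function

Let $\mathcal X$ be a finite-dimensional $\mathbb F_p$-space with a nonzero *target* vector $\mathbf 1$. A list $x_1,\ldots,x_K\in\mathcal X$ is *admissible* if its span contains $\mathbf 1$ and each entry lies in the span of the other entries. It defines an instance with $N=1$: the rows of $\mathbf F$ are a basis of the linear relations among the $x_k$, and $\mathbf G$ satisfies $\sum_kG_kx_k=\mathbf 1$.

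**Lemma 1.** *If $\tau:\mathcal X\to\mathbb F_p^{L\times L}$ is linear and $\tau(\mathbf 1)=\mathbf I$, then the rates $R_k=\mathrm{rank}(\tau(x_k))/L$ are achievable.*

**Proof.** Take $S$ uniform in $\mathbb F_q^L$ and send $X_k=W_k+\tau(x_k)S$. The mask of user $k$ can be stored in $\mathrm{rank}(\tau(x_k))$ symbols. The stack $\mathbf X$ satisfies $\mathbf F\mathbf X=\mathbf F\mathbf W$. It is independent of $S$, so $\mathbf G\mathbf W=\mathbf G\mathbf X-S$ is uniform given $\mathbf X$. ∎

We call limits of such tuples *linearly achievable*. These schemes have the optimal communication rate and total key rate, both equal to $1$.

**Lemma 2.** *Every correct and secure scheme yields a random linear map $T:\mathcal X\to\mathbb F_q^L$ such that $T(\mathbf 1)$ is uniform and each $T(x_k)$ takes at most $q^{L_k}$ values.*

**Proof.** For each possible value of $Z_k$, the encoder of user $k$ is injective in $W_k$. Otherwise two inputs differing only at user $k$ would give the same messages and different values of $\mathbf F\mathbf W$.

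Condition on a possible value of $X_{[K]}$. Then $W_k$ takes at most $q^{L_k}$ values and $\mathbf F\mathbf W$ is constant. Also, $\mathbf G\mathbf W$ remains uniform, by security and its independence from $\mathbf F\mathbf W$. Fix $\mathbf w$ in the conditional support and put $T(x_k)=W_k-w_k$. These values satisfy every relation among the $x_k$, so they extend to a linear map. It has $T(\mathbf 1)=\mathbf G(\mathbf W-\mathbf w)$. ∎

Let $\mathfrak R_{\mathsf{out}}$ be the closure of the set of tuples with
$$R_k\ge H(T(x_k))/H(T(\mathbf 1)),\qquad k\in[K], \tag{2}$$
for some random linear map $T$ from $\mathcal X$ to a finite $\mathbb F_p$-space with $H(T(\mathbf 1))>0$. Lemma 2 gives $\mathfrak R\subseteq\mathfrak R_{\mathsf{out}}$.

## III. Main Results

Call $\mathcal C\subseteq[0,1]^n$ an *effective convex set* if
$$\mathcal C=\Big\{r\in[0,1]^n:\ a_0+\sum_{i=1}^na_ir_i\ge0\ \text{ for all }a\in\mathcal A\Big\}$$
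for a recursively enumerable set $\mathcal A\subseteq\mathbb Z^{n+1}$.

**Theorem 1.** *Let $\mathcal C\subseteq[0,1]^n$ be a nonempty effective convex set. From a program enumerating $\mathcal A$, one can compute an instance over $\mathbb F_q$ with $N=1$, an integer $J$, and an injective affine map $\varphi:\mathbb R^n\to\mathbb R^K$ with rational coefficients, such that*
$$\varphi(r)\in\mathfrak R\iff r\in\mathcal C .$$
*Moreover, $R^*_{\mathsf{sum}}=J$, and*
$$\Big\{(R_1,\ldots,R_n):\ R\in\mathfrak R,\ \sum_kR_k=J\Big\}=\mathcal C .$$

The proof of Theorem 1 is given in Appendix C.

**Theorem 2.** *Over every fixed finite field, and with $N=1$, each of the following is undecidable.*

1. *For a certain fixed instance: given $R\in\mathbb Q^K$, whether $R\in\mathfrak R$.*
2. *For a certain fixed instance: given positive integers $w_0,\ldots,w_K$, whether $\sum_{k=1}^Kw_kR_k\ge w_0$ on all of $\mathfrak R$.*
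3. *Given an instance, whether $R^*_{\mathsf{sum}}=R^{\mathsf{HU}}_{\mathsf{sum}}$.*
4. *Given an instance and a positive integer $m$, whether $R^*_{\mathsf{sym}}\le1/m$.*

The proof of Theorem 2 is given in Appendix D.

**Remark 1.** The proof of part 2 also applies to $\mathfrak R_{\mathsf{out}}$. Hence, for a fixed list of linear forms over $\mathbb F_p$, validity of $w_0H(T(\mathbf 1))\le\sum_kw_kH(T(x_k))$ is undecidable. These are many-variable entropy versions, in characteristic $p$, of the arithmetic projection inequalities of Katz and Tao [11].

**Remark 2.** The instances have very many users, and we have not tried to minimize $K$. The theorems do not exclude an algorithm that approximates $\mathfrak R$ to a prescribed accuracy.

Both theorems rest on a reduction from matrix equations. A *matrix system* is a finite list of polynomials over $\mathbb F_p$ in noncommuting variables, with distinguished variables $y_1,\ldots,y_n$, $n\ge1$. An *assignment* substitutes matrices in $\mathbb F_p^{d\times d}$, for any $d\ge1$. Its *defect* $\delta$ is the sum of the ranks of the polynomials, divided by $d$. Its *output* is the vector with entries
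$$r_i=\dim\ker(\mathbf I-y_i)/d .$$
A vector $r$ is *realized* if some sequence of assignments, with all $y_i$ diagonal $0/1$ matrices, has defects tending to $0$ and outputs tending to $r$.

**Theorem 3.** *From a matrix system one can compute an admissible list, an integer $J$, and a rational affine map $\varphi:\mathbb R^n\to\mathbb R^K$. The map satisfies $\varphi_i(r)=r_i$ for $i\in[n]$, $\sum_k\varphi_k(r)=J$, and $\varphi_k>0$ on $(0,1)^n$. For a constant $C$ depending only on $p$ and the system, the following hold.*

1. *(Achievability) If $r$ is realized, then $\varphi(r)$ is linearly achievable.*
2. *(Converse) If $R\in\mathfrak R_{\mathsf{out}}$, then $\sum_kR_k\ge J$, and for every $\epsilon>0$ some assignment satisfies*
$$\delta+\sum_{i=1}^n|r_i-R_i|\le C\Big(\sum_kR_k-J\Big)+\epsilon. \tag{3}$$

The two parts are proved in Sections V and VI.

## IV. Illustrative Examples

**Example 1.** Our instances consist of groups of users whose vectors sum to $\mathbf 1$. By Lemma 2, the rates in each group sum to at least $1$. This example shows that matrices can meet these bounds when scalars cannot.

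Let $p$ be odd, $\mathcal X=\mathbb F_p^{2\times2}$ and $\mathbf 1=\mathbf I$. Take twelve users, with vectors $\Pi$ and $\mathbf I-\Pi$ for the six idempotents
$$\mathbf E_{11},\qquad\mathbf E_{11}\pm\mathbf E_{12},\qquad\mathbf E_{11}\pm\mathbf E_{21},\qquad\tfrac12(\mathbf I+\mathbf E_{12}+\mathbf E_{21}).$$
Lemma 1 with $\tau$ the identity gives every user rate $1/2$, so $R^*_{\mathsf{sum}}=6$.

A set of at most six users satisfying (1) would give a linear map $\tau:\mathcal X\to\mathbb F_q$ with $\tau(\mathbf I)=1$ and $\tau(\Pi)\in\{0,1\}$ for all six $\Pi$. The first five conditions force $\tau(\mathbf E_{12})=\tau(\mathbf E_{21})=0$. The last value is then $1/2$, a contradiction. Hence $R^{\mathsf{HU}}_{\mathsf{sum}}\ge7$. The obstruction is of Kochen–Specker type [12].

**Example 2.** The disk inscribed in the unit square is an effective convex set, so $\mathfrak R$ need not be a polyhedron. The part of the square with $r_2\ge e^{r_1-1}$ is also one, so $\mathfrak R$ need not be semialgebraic. In that case no finite linear or semidefinite program describes $\mathfrak R$, even with auxiliary variables.

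**Example 3.** Let $\mathcal H$ be an undecidable, recursively enumerable set of positive integers, and let $\omega=\sum_{j\in\mathcal H}2^{-j}$. Then $[\omega,1]$ is an effective convex set. In the resulting instance, the least key rate of user $1$ among sum-rate optimal tuples is the noncomputable number $\omega$.

## V. Achievability Proof

### A. From Polynomials to Gates

We first express all unknowns through idempotents of known rank.

**Lemma 3.** *Let $b=3(2p-1)$. For every square matrix $\mathbf X$ over $\mathbb F_p$,*
$$\mathbf X\otimes\mathbf I_{2p}=\sum_{j=1}^b(\Pi_j-\Pi_j'),$$
*where each $\Pi_j$ and $\Pi_j'$ is an idempotent whose rank is half its size.*

**Proof.** In characteristic $p$, we have $\mathbf I_{2p}=\sum_{i=2}^{2p}(\mathbf E_{ii}-\mathbf E_{11})$. Also,
$$\mathbf E_{ii}-\mathbf E_{11}=(\mathbf e_1+\mathbf e_i)(\mathbf e_i-\mathbf e_1)^T-\mathbf E_{1i}+\mathbf E_{i1}.$$
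Hence $\mathbf X\otimes\mathbf I_{2p}$ is a sum of $b$ matrices $\mathbf N$ with $\mathbf N^2=\mathbf 0$. For each one, choose a subspace of half dimension that contains $\mathrm{im}\,\mathbf N$ and lies in $\ker\mathbf N$. If $\Pi$ projects onto this subspace, so does $\Pi+\mathbf N$. ∎

Replace each variable other than $y_1,\ldots,y_n$ by a signed sum of $2b$ new symbols, as in Lemma 3. Call these symbols and the $y_i$ *letters*. Let $D$ bound the degrees of the polynomials.

For each word $w$ in the letters with length between $2$ and $D$, introduce $2b$ more symbols, and let $\langle w\rangle$ be their signed sum. Put $\langle a\rangle=a$ for a letter and $\langle\emptyset\rangle=1$, and extend $\langle\cdot\rangle$ linearly to polynomials.

A *gate* is a triple $(a,f,g)$, representing the equation $af=g$. We use the gates

- $(a,\langle w\rangle,\langle aw\rangle)$, for each letter $a$ and each word $w$ of length between $1$ and $D-1$;
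- $(y_1,0,\langle h\rangle)$, for each polynomial $h$ of the system.

Finally, for each symbol $a$ other than the $y_i$, add a new symbol $a^*$. Put $y_i^*=y_i$ and $1^*=1$, and extend $*$ linearly. Let $\mathcal V$ be the $\mathbb F_p$-space whose basis consists of $1$ and all the symbols, including the $y_i$ and the starred ones.

### B. Design of the Instance

Let $\mathcal X=\mathbb F_p^{4\times4}\otimes\mathcal V$ and $\mathbf 1=\mathbf I_4\otimes1$. A *resolution* is the list $\Pi_1,\ldots,\Pi_4$ of coordinate projections of some basis of $\mathbb F_p^4$. The users form the following groups.

- **(G1)** For each $i\in[n]$: the vectors $\mathbf I\otimes y_i$ and $\mathbf I\otimes(1-y_i)$. The first is user $i$.
- **(G2)** For each symbol $a$ and each resolution: the eight vectors $\Pi_j\otimes a$ and $\Pi_j\otimes(1-a)$.
- **(G3)** For each gate $(a,f,g)$ and $c\in\{1,2\}$: the vectors $x$, $x'$ and $\mathbf 1-x-x'$, where
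$$x=(\mathbf E_{cc}+\mathbf E_{c3})\otimes a+\mathbf E_{c4}\otimes g,\qquad x'=(\mathbf E_{cc}+\mathbf E_{c3})\otimes(1-a)+\mathbf E_{c4}\otimes(f-g).$$
- **(G4)** The groups (G3) with the $4\times4$ matrices transposed and $(a,f,g)$ replaced by $(a^*,f^*,g^*)$.

Let $J$ be the number of groups. Each group sums to $\mathbf 1$ and $J\ge2$, so the list is admissible.

Put $\rho_a=r_i$ if $a=y_i$, and $\rho_a=1/2$ for every other symbol. Define $\varphi(r)$ by assigning the rates

- $r_i$ and $1-r_i$ in (G1);
- $\rho_a/4$ and $(1-\rho_a)/4$ in (G2);
- $\rho_a/4$, $(1-\rho_a)/4$ and $3/4$ in (G3) and (G4).

This map has the properties listed in Theorem 3.

### C. The Scheme

Take a sequence of assignments realizing $r$. Tensor each with $\mathbf I_{2p}$ and use Lemma 3 to choose values for the letters. Tensor with $\mathbf I_{2p}$ again, and use Lemma 3 to make each $\langle w\rangle$ equal to the value of $w$. Give $a^*$ the transposed value of $a$. This is consistent because the $y_i$ are diagonal.

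Every symbol $a$ is now a $d\times d$ idempotent with $\mathrm{rank}(a)/d\to\rho_a$, and every gate has $\mathrm{rank}(g-af)/d\to0$. Substitution defines $\tau:\mathcal X\to\mathbb F_p^{4d\times4d}$ with $\tau(\mathbf 1)=\mathbf I$.

The normalized ranks in (G1) and (G2) have the required limits. In (G3), $\tau(x)$ has one nonzero block row, with blocks $a,a,g$, so its normalized rank tends to $\rho_a/4$. In the same way, that of $\tau(x')$ tends to $(1-\rho_a)/4$. The matrix $\tau(x+x')$ is an idempotent of rank $d$, so $\tau(\mathbf 1-x-x')$ has rank $3d$. The matrices in (G4) are the transposes of these. Lemma 1 proves part 1 of Theorem 3.

## VI. Converse Proof

Let $T$ be as in (2), and put
$$H_0=H(T(\mathbf 1)),\qquad\eta=\sum_kH(T(x_k))-JH_0 .$$
The entropies in each group sum to at least $H_0$. Hence $\eta\ge0$, and they sum to at most $H_0+\eta$.

Write $u\lesssim v$ if $u\le v+C\eta$ for a constant depending only on $p$ and the system. Write $u\approx v$ if this holds in both directions. A variable $A$ *nearly determines* $A'$ if $H(A'|A)\lesssim0$. Variables are *nearly independent* if their joint entropy is $\approx$ the sum of their entropies, and likewise under conditioning. We combine these relations only a bounded number of times.

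A sum $A=\sum_jA_j$ is *tight* if $\sum_jH(A_j)\lesssim H(A)$. Each group gives a tight sum. Since $H(A)\le H((A_j)_j)\le\sum_jH(A_j)$, the summands of a tight sum are nearly independent and are nearly determined by $A$. By subadditivity, partial sums of a tight sum are tight, and so are sums obtained by merging summands.

### A. Frames

A *frame* is a random linear map $\Theta$ on $\mathbb F_p^{4\times4}$ such that $\Theta(\mathbf I)=\sum_j\Theta(\Pi_j)$ is tight for every resolution. For $u\in\mathrm{span}(\mathbf e_3,\mathbf e_4)$, define
$$B=\big(\Theta(\mathbf E_{ij})\big)_{i,j\in[2]},\qquad U_u=\big(\Theta(\mathbf e_iu^T)\big)_{i\in[2]},\qquad V_u=\big(\Theta(u\mathbf e_i^T)\big)_{i\in[2]} .$$
Abbreviate $U_j=U_{\mathbf e_j}$ and $V_j=V_{\mathbf e_j}$. Put $\alpha=H(U_3|B)$ and $\beta=H(V_3|B)$.

**Lemma 4.** *Every frame has the following properties.*

1. *For each idempotent $\Pi$, the variable $\Theta(\Pi)$ nearly determines the restriction of $\Theta$ to $\Pi\,\mathbb F_p^{4\times4}\,\Pi$.*
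2. *Given $B$, any two of $U_3$, $U_4$, $U_3+U_4$ are nearly independent. The same holds for $V_3$, $V_4$, $V_3+V_4$.*
3. *$H(\Theta(\mathbf I))\approx4(\alpha+\beta)$.*

**Proof.** 1) The space $\Pi\,\mathbb F_p^{4\times4}\,\Pi$ is a full matrix algebra, so it is spanned by its rank-one idempotents. Each of these is a term in a partial sum of a resolution that equals $\Pi$. That partial sum is tight.

2) By part 1 and tightness, $B$, $\Theta(\mathbf E_{33})$ and $\Theta(\mathbf E_{44})$ are nearly independent. Part 1 also shows that $(B,\Theta(\mathbf E_{jj}))$ nearly determines $(U_j,V_j)$ for $j=3,4$. Hence
$$I(U_3,V_3;\,U_4,V_4\mid B)\lesssim0. \tag{4}$$
A change of basis in $\mathrm{span}(\mathbf e_3,\mathbf e_4)$ preserves both $B$ and the frame property. Therefore $U_u$ and $U_{u'}$ are nearly independent given $B$ for every basis $u,u'$ of this span, and so are $V_u$ and $V_{u'}$. This proves part 2.

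Any two of $U_3$, $U_4$, $U_3+U_4$ determine the third. It follows that $H(U_4|B)\approx\alpha$.

3) We first show that $(B,U_3,V_3)$ nearly determines $\Theta(\mathbf E_{33})$. Take the resolution of the basis
$$\mathbf e_3-\mathbf e_2,\qquad\mathbf e_1+\mathbf e_2-\mathbf e_3,\qquad\mathbf e_3-\mathbf e_1,\qquad\mathbf e_4 .$$
The matrices $\Pi_1$ and $\Pi_2$ are supported on the upper left $3\times3$ block. The first three basis vectors sum to $\mathbf e_3$, so the $(3,3)$ entries of $\Pi_1$ and $\Pi_2$ are $1$ and $-1$. Thus $\Theta(\Pi_1+\Pi_2)$ and $\Theta(\Pi_1-\mathbf E_{33})$ are linear functions of $(B,U_3,V_3)$. The first nearly determines $\Theta(\Pi_1)$, which proves the claim.

Together with the proof of part 2, this gives $H(U_3,V_3|B)\approx H(\Theta(\mathbf E_{33}))$. After a change of basis,
$$H(U_u,V_v\mid B)\approx H(\Theta(vu^T))\qquad\text{whenever }u^Tv=1. \tag{5}$$
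By submodularity and (4),
$$\begin{aligned}H(U_3,V_3|B)+H(U_3+U_4,V_3|B)&\ge H(U_3,U_4,V_3|B)+H(V_3|B)\\&\approx H(U_3,V_3|B)+\alpha+\beta .\end{aligned}$$
Using (5) and $H(U_3,V_3|B)\le\alpha+\beta$, we obtain
$$H(\Theta(\mathbf E_{33}))\lesssim\alpha+\beta\lesssim H(\Theta(\mathbf E_{33}+\mathbf E_{34})). \tag{6}$$

Every ordered pair of distinct rank-one idempotents with the same image is conjugate to $(\mathbf E_{33},\mathbf E_{33}+\mathbf E_{34})$. Applying (6) in both orders shows that their entropies are $\approx$ equal. The map $\mathbf X\mapsto\Theta(\mathbf X^T)$ is also a frame, so the same holds for rank-one idempotents with the same kernel.

Consecutive members of the chain $\mathbf E_{ii}$, $\mathbf E_{ii}+\mathbf E_{ij}$, $\mathbf E_{ji}+\mathbf E_{jj}$, $\mathbf E_{jj}$ share an image or a kernel. With (6), this gives $H(\Theta(\mathbf E_{ii}))\approx\alpha+\beta$ for all $i$. Tightness proves part 3. ∎

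**Remark 3.** A frame can be far from linear in its source of randomness. For example, $\Theta(\mathbf E_{ij})=A_iA_j'^{\,T}$, with independent uniform $A_i,A_j'\in\mathbb F_p^\ell$, is a frame with error $O(1)$, and both $\alpha$ and $\beta$ are $\ell+O(1)$. We will therefore extract two sets of matrices, one from $U$ and one from $V$. This is analogous to splitting a Jordan homomorphism into a homomorphism and an anti-homomorphism [13].

### B. Conditional Linear Models

**Lemma 5.** *There is a constant $c_p$ with the following property. Let $Y,Y'$ be random vectors in a finite $\mathbb F_p$-space $\mathcal Y$, and let $B$ take finitely many values. Suppose any two of $Y$, $Y'$, $Y+Y'$ have mutual information at most $\xi$ given $B$. Then there are subspaces $\Lambda_\ell\subseteq\mathcal Y^\ell$ such that, for every linear map $\pi$ on $\mathcal Y\times\mathcal Y$,*
$$\big|\dim\pi(\Lambda_\ell\times\Lambda_\ell)-\ell H(\pi(Y,Y')\mid B)\big|\le c_p\xi\ell+o(\ell).$$
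*Here $\pi$ acts separately on each of the $\ell$ positions.*

The proof of Lemma 5 is given in Appendix A.

### C. Extraction of the Matrices

For $f\in\mathcal V$, let $\Theta^f(\mathbf X)=T(\mathbf X\otimes f)$. Attach the superscript $f$ to the quantities defined from $\Theta^f$, and omit it when $f=1$. By (G2), the maps $\Theta$, $\Theta^a$ and $\Theta^{1-a}$ are frames for each symbol $a$. The last two are nearly independent, by tightness and part 1 of Lemma 4.

For each rank-one idempotent $\Pi$, the sum $\Theta(\Pi)=\Theta^a(\Pi)+\Theta^{1-a}(\Pi)$ is tight. The upper left $2\times2$ block is spanned by such idempotents, so $B$ nearly determines $B^a$. Using the idempotents $\mathbf E_{ii}+\mathbf e_iu^T$ for $i\in[2]$, we also see that
$$(B,U_u)\ \text{ nearly determines }\ U_u^a. \tag{7}$$
Consequently,
$$H(B)\approx H(B^a)+H(B^{1-a}),\qquad H(B,U_3)\approx H(B^a,U_3^a)+H(B^{1-a},U_3^{1-a}).$$
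We conclude that
$$\alpha\approx\alpha^a+\alpha^{1-a},\qquad H(U_3^a|B)\lesssim\alpha^a,\qquad H(U_3^{1-a}|B)\lesssim\alpha^{1-a}. \tag{8}$$

Now consider (G3). The variable $T(x+x')$ is $\Theta(\mathbf E_{cc})$ plus the $c$th entry of $U_3+U_4^f$. It nearly determines $T(x)$, which is $\Theta^a(\mathbf E_{cc})$ plus the $c$th entry of $U_3^a+U_4^g$. Thus, for every gate,
$$H(U_3^a+U_4^g\mid B,\ U_3+U_4^f)\lesssim0. \tag{9}$$

Let $Y_u$ be the tuple of all $U_u^f$, where $f$ runs over the basis of $\mathcal V$. For $f\in\mathcal V$, let $\pi_f$ be the corresponding linear combination of coordinate maps, so that $\pi_f(Y_u)=U_u^f$. By (7) and part 2 of Lemma 4, Lemma 5 applies to $Y_3,Y_4$ with $\xi\lesssim0$.

Let $\Lambda=\Lambda_\ell$. Call a quantity *small* if its absolute value is at most $C\eta\ell+o(\ell)$. The space $\mathcal D=\pi_1(\Lambda)$ has dimension $\alpha\ell$ up to a small error. It lies in $\pi_a(\Lambda)+\pi_{1-a}(\Lambda)$, where by (8) it has small codimension. Hence each $\pi_f(\Lambda)$ has small dimension modulo $\mathcal D$.

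Choose a linear map $\sigma:\mathcal D\to\Lambda$ with $\pi_1\sigma=\mathrm{id}$, and a projection $\mathrm{pr}$ onto $\mathcal D$. Define operators on $\mathcal D$ by
$$\hat f=\mathrm{pr}\circ\pi_f\circ\sigma .$$
They depend linearly on $f$, and $\hat1=\mathbf I$. By (8), up to small errors,
$$\mathrm{rank}(\hat a)\le\alpha^a\ell,\qquad\mathrm{rank}(\mathbf I-\hat a)\le\alpha^{1-a}\ell. \tag{10}$$

We claim that $\hat g-\hat a\hat f$ has small rank for each gate. By (9) and Lemma 5, the map $(\lambda,\lambda')\mapsto\pi_a\lambda+\pi_g\lambda'$ has small rank on the space
$$\{(\lambda,\lambda')\in\Lambda\times\Lambda:\ \pi_1\lambda+\pi_f\lambda'=0\}.$$
The vectors $v\in\mathcal D$ with $\pi_f\sigma v\in\mathcal D$ form a subspace of small codimension. For such $v$, the pair $(-\sigma\hat fv,\sigma v)$ lies in the displayed space, and its image projects to $(\hat g-\hat a\hat f)v$. This proves the claim.

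Give each letter $a$ the value $\hat a$. By induction on length, the value of a word $w$ differs from $\widehat{\langle w\rangle}$ by small rank. The gates $(y_1,0,\langle h\rangle)$ then show that every polynomial of the system has small rank.

Repeat the argument with $V$ in place of $U$, using (G4), and give each letter $a$ the operator obtained from $a^*$. The new matrices have size $\beta\ell$ up to a small error. All polynomials again have small rank, and (10) holds for $a=y_i$ with $\beta$ in place of $\alpha$.

Take the direct sum of the two sets of matrices, and put $H_i=H(T(\mathbf I\otimes y_i))$. Apply part 3 of Lemma 4 to $\Theta$, $\Theta^{y_i}$ and $\Theta^{1-y_i}$, and use (G1). Up to small errors, the size is $d=H_0\ell/4$, and
$$\mathrm{rank}(y_i)\le H_i\ell/4,\qquad\mathrm{rank}(\mathbf I-y_i)\le(H_0-H_i)\ell/4 .$$
Since $d-\mathrm{rank}(\mathbf I-y_i)=\dim\ker(\mathbf I-y_i)\le\mathrm{rank}(y_i)$, this kernel has dimension $H_i\ell/4$ up to a small error.

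If $\eta/H_0$ is below a suitable positive constant, then $d\ge H_0\ell/8$ for large $\ell$. Dividing by $d$ gives
$$\delta+\sum_{i=1}^n|r_i-H_i/H_0|\le C\eta/H_0+o(1).$$
If $\eta/H_0$ is at least that constant, any assignment satisfies this bound after enlarging $C$.

Finally, (2) shows that $\eta/H_0$ and each $R_i-H_i/H_0$ lie between $0$ and $\sum_kR_k-J$. This proves (3). Since $\epsilon$ is arbitrary, (3) extends to the closure $\mathfrak R_{\mathsf{out}}$. The proof of Theorem 3 is complete.

## Appendix

### A. Proof of Lemma 5

We pass to type classes as in [14], and then follow the usual approach to linearity testing at low agreement [15]. We use two known theorems about finite $\mathbb F_p$-spaces. Here $\kappa\ge2$, and implied constants depend only on $p$.

- *Balog–Szemerédi–Gowers* ([16, Theorem 2.29], with the Plünnecke–Ruzsa inequality). Suppose $\Omega$ is a set of at least $m^2/\kappa$ pairs whose first entries, second entries and sums each take at most $m$ values. Then some set $A$ of first entries has $|A|\ge\kappa^{-O(1)}m$ and $|A+A|\le\kappa^{O(1)}|A|$.
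- *Polynomial Freiman–Ruzsa* [10, Theorem 1.1]. If $A$ is nonempty and $|A+A|\le\kappa|A|$, then $A$ is covered by $\kappa^{O(1)}$ cosets of a subspace of size at most $|A|$.

Choose joint types of length $\ell$ converging to the law of $(B,Y,Y')$. Fix a $B$-sequence of the marginal type. Let $\Omega\subseteq\mathcal Y^\ell\times\mathcal Y^\ell$ consist of the pairs that complete it to the joint type.

The permutations fixing the $B$-sequence act transitively on $\Omega$ and commute with $\pi$. Hence the nonempty fibers of $\pi$ on $\Omega$ have equal size. Also, $\pi(\Omega)$ is a conditional type class, so
$$\log_p|\pi(\Omega)|=\ell H(\pi(Y,Y')\mid B)+o(\ell). \tag{11}$$

Let $\Omega_1,\Omega_2,\Omega_3$ be the sets of first entries, second entries and sums, and let $m$ be the largest of their sizes. By hypothesis, each of $Y$, $Y'$, $Y+Y'$ has conditional entropy at most $H(Y,Y'|B)/2+\xi$. Thus $|\Omega|\ge m^2/\kappa$ for some $\kappa\ge2$ with $\log_p\kappa=2\xi\ell+o(\ell)$.

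The two theorems give a subspace $\Lambda$ with $|\Lambda|\le m$, and a coset $\Lambda_1$ containing at least $\kappa^{-O(1)}m$ points of $\Omega_1$. Each of these points is the first entry of at least $m/\kappa$ pairs.

For a coset $\Lambda_2$, let $n(\Lambda_2)=|\Omega\cap(\Lambda_1\times\Lambda_2)|$. Then
$$n(\Lambda_2)\le|\Omega_2\cap\Lambda_2|\,|\Omega_3\cap(\Lambda_1+\Lambda_2)| .$$
By Cauchy–Schwarz, $\sum_{\Lambda_2}\sqrt{n(\Lambda_2)}\le m$. Therefore
$$\kappa^{-O(1)}m^2\le\sum_{\Lambda_2}n(\Lambda_2)\le m\max_{\Lambda_2}\sqrt{n(\Lambda_2)} .$$
So some $\Omega'=\Omega\cap(\Lambda_1\times\Lambda_2)$ has at least $\kappa^{-O(1)}m^2$ elements.

Both $\Omega$ and $\Lambda_1\times\Lambda_2$ have at most $m^2$ elements, and on each the nonempty fibers of $\pi$ have equal size. Hence $\pi(\Omega')$ fills at least a $\kappa^{-O(1)}$ fraction of both images. It follows that $|\pi(\Omega)|$ and $|\pi(\Lambda\times\Lambda)|$ agree within a factor $\kappa^{O(1)}$. Together with (11), this proves the lemma. ∎

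### B. Matrix Systems for Power Series

Let $A_0,\ldots,A_m\in\mathbb Z[z_1,\ldots,z_s]$, with $m\ge n$. For $r\in[0,1]^n$ and real formal power series $u_{n+1},\ldots,u_m$, put
$$\Psi=A_0+\sum_{i=1}^nA_ir_i+\sum_{i=n+1}^mA_iu_i .$$
The next lemma encodes coefficients as dimensions of joint eigenspaces. Related encodings for entropy and rank cones appear in [7], [9].

**Lemma 6.** *From $A_0,\ldots,A_m$ one can compute a matrix system with the following properties, for some constant $C$.*

1. *If $\Psi=0$ and each $u_i$ has nonnegative coefficients summing to at most $1$, then $r$ is realized.*
2. *Every assignment with defect $\delta$ and output $r$ yields series $u_i$, with coefficients in $[0,1]$, such that the coefficient of $z^\nu$ in $\Psi$ has absolute value at most $C(1+|\nu|)\delta$ for all $\nu$.*

**Proof.** Write each $A_i$ as a sum of terms $\pm z^\omega$. Let $\Sigma^\pm$ be the list of pairs $(i,\omega)$ with the given sign. Add $(0,0)$ to both lists so that they are nonempty. Let $D$ bound all exponents $\omega_j$.

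Use variables $t$, $y_i$ and $t_{ij}$ for $i\in[0:m]$ and $j\in[s]$. Set $y_0=\mathbf I$, and $t_{ij}=\mathbf I$ for $i\le n$. Form block diagonal matrices, with blocks indexed by $(i,\omega)\in\Sigma^\pm$:
$$\mathbf t^\pm=\mathrm{diag}(t),\qquad\mathbf y^\pm=\mathrm{diag}(y_i),\qquad\mathbf t_j^\pm=\mathrm{diag}(t^{\omega_j}t_{ij}).$$
Take further variables $v_{ijl}$ and block matrices of variables $\mathbf h,\mathbf h',\mathbf g^+,\mathbf g^-$. The system consists of the entries of the equations
$$\mathbf h'\mathbf h=\mathbf I,\qquad\mathbf h\begin{bmatrix}t&0\\0&t\end{bmatrix}=\begin{bmatrix}0&t\\\mathbf I&0\end{bmatrix}\mathbf h, \tag{12}$$
$$v_{ijl}(t^lt_{ij}-\mathbf I)=\mathbf I\qquad(l\in[D]), \tag{13}$$
$$\mathbf g^\pm\mathbf t^\pm=\mathbf t^\mp\mathbf g^\pm,\qquad\mathbf g^\pm\mathbf t_j^\pm=\mathbf t_j^\mp\mathbf g^\pm,\qquad\mathbf y^\mp\mathbf g^\pm=\mathbf g^\pm,\qquad\mathbf g^\mp\mathbf g^\pm=\mathbf y^\pm. \tag{14}$$

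*Part 1.* Regard $u_0=1$ and $u_i=r_i$, $i\in[n]$, as constant series. Write $u_i(\nu)$ for the coefficients. Work on $\mathbb F_{p^e}^{\,\ell}$, of dimension $d=e\ell$ over $\mathbb F_p$. Let $t$ be multiplication by a primitive element $\theta$.

For each $i$, give the label $\nu$ to $\lfloor\ell u_i(\nu)\rfloor$ of the $\ell$ positions, using each position at most once. Let $y_i$ project onto the labeled positions. Let $t_{ij}$ multiply a position labeled $\nu$ by $\theta^{\nu_j}$ and fix the unlabeled positions. Only finitely many labels occur. So (13) is solvable when $e$ is large enough, and we let $e\to\infty$ with $\ell$.

In block $(i,\omega)$, shift each label by $\omega$. By dominated convergence, the total rounding loss is $o(\ell)$. Since $\Psi=0$, all but $o(\ell)$ labeled positions on the two sides can be matched with equal shifted labels. Let $\mathbf g^\pm$ be this partial matching and its inverse. Then (14) holds up to rank $o(d)$.

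In the basis $1,\theta,\ldots,\theta^{e-1}$, multiplication by $\theta$ differs from the nilpotent shift by rank one. At each position, the two matrices compared in (12) are therefore within rank $3$ and rank $1$, respectively, of conjugates of the nilpotent shift of size $2e$. So (12) holds up to rank $4\ell=o(d)$ for some invertible $\mathbf h$. The defects tend to $0$ and the outputs tend to $r$.

*Part 2.* Each block equation fails by rank at most $\delta d$. Let $\mu$ be the largest dimension of an eigenspace of $t$ over the algebraic closure of $\mathbb F_p$. The matrix $\mathrm{diag}(t,t)$ has an eigenspace of dimension $2\mu$. The $\lambda$-eigenspace of the other matrix compared in (12) is isomorphic to $\ker(t-\lambda^2)$. Thus (12) gives $2\mu-2\delta d\le\mu$. Factoring any nonzero polynomial $P$, we obtain
$$\dim\ker P(t)\le2\delta d\deg P. \tag{15}$$

For $i\in[0:m]$, define
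$$u_i(\nu)=\tfrac1d\dim\{w:\ y_iw=w,\ \ t_{ij}w=t^{\nu_j}w\ \text{ for all }j\}.$$
For $i\le n$, we have $u_i(0)=r_i$, where $r_0=1$. For these $i$, (15) also gives $u_i(\nu)\le2|\nu|\delta$ when $\nu\ne0$.

Let $\mathcal N^\pm(\nu)$ be the space defined in the same way from $\mathbf y^\pm$, $\mathbf t_j^\pm$ and $\mathbf t^\pm$. It is a direct sum over the blocks $(i,\omega)$.

- If $\nu\ge\omega$ coordinatewise, the summand has dimension $d\,u_i(\nu-\omega)+O(\delta d)$. Indeed, by (15), cancelling each $t^{\omega_j}$ changes the dimension by $O(\delta d)$.
- If $\nu_j<\omega_j$ for some $j$, the summand lies in the kernel of $t^{\nu_j}(t^{\omega_j-\nu_j}t_{ij}-\mathbf I)$. By (13) and (15), its dimension is $O(\delta d)$.

By telescoping, $\mathbf g^\pm(\mathbf t^\pm)^{\nu_j}-(\mathbf t^\mp)^{\nu_j}\mathbf g^\pm$ has rank at most $\nu_j\delta d$. These matrices and the errors in (14) all vanish on a subspace of $\mathcal N^\pm(\nu)$ of codimension $O((1+|\nu|)\delta d)$. The map $\mathbf g^\pm$ sends this subspace into $\mathcal N^\mp(\nu)$, and is injective on it by the last equation of (14).

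Hence the dimensions of $\mathcal N^+(\nu)$ and $\mathcal N^-(\nu)$ differ by $O((1+|\nu|)\delta d)$. Divide by $d$, and replace $u_i$ by the constant $r_i$ for $i\le n$. This proves part 2. ∎

### C. Proof of Theorem 1

The Davis–Putnam–Robinson–Matiyasevich theorem [17] states that every recursively enumerable subset of $\mathbb N^k$ is a projection of the set of zeros in $\mathbb N^s$ of an integer polynomial. The polynomial can be computed from an enumerating program.

We therefore obtain a polynomial $Q$ in variables $\nu=(a^+,a^-,v)\in\mathbb N^s$ such that $a^+-a^-\in\mathcal A$ exactly when $Q(\nu)=0$ for some $v$. With $r_0=1$, put
$$f_r(\nu)=\sum_{i=0}^n(a_i^+-a_i^-)r_i+Q(\nu)^2\sum_{i=0}^na_i^- .$$
For $r\in[0,1]^n$, this is nonnegative whenever $Q(\nu)\ne0$. Thus such an $r$ lies in $\mathcal C$ exactly when $f_r\ge0$ on $\mathbb N^s$.

Let $D$ bound the degree of $f_r$ in $\nu$, and define
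$$\Phi_r=\sum_\nu2^{-|\nu|}f_r(\nu)z^\nu,\qquad\Delta=\prod_{j=1}^s(2-z_j)^{D+1}.$$
Then $\Delta\Phi_r$ is a polynomial whose coefficients are computable rational affine functions of $r$. Compute a positive integer $c$ with $\sum_\nu2^{-|\nu|}|f_r(\nu)|\le c$ on the whole cube. Apply Lemma 6 to
$$\Psi=\Delta\Phi_r-c\,\Delta\,u,$$
with denominators cleared, and then apply Theorem 3.

If $r\in\mathcal C$, the series $u=\Phi_r/c$ satisfies part 1 of Lemma 6. Hence $\varphi(r)$ is linearly achievable. Since $\mathcal C$ is nonempty, $R^*_{\mathsf{sum}}=J$.

Conversely, let $R\in\mathfrak R_{\mathsf{out}}$ have sum $J$, and put $r=(R_1,\ldots,R_n)$. By (3), there are assignments with defects tending to $0$ and outputs tending to $r$. In particular, $r\in[0,1]^n$. Pass to a subsequence along which every coefficient of the series in part 2 of Lemma 6 converges. The limit $u$ has nonnegative coefficients and satisfies $\Psi=0$. Since $\Delta$ is invertible as a power series, $\Phi_r=cu$. So $r\in\mathcal C$.

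This proves the statement about sum-rate optimal tuples. Taking $R=\varphi(r)$ gives
$$r\in\mathcal C\iff\varphi(r)\text{ is linearly achievable}\iff\varphi(r)\in\mathfrak R\iff\varphi(r)\in\mathfrak R_{\mathsf{out}}. \tag{16}$$
∎

### D. Proof of Theorem 2

Fix an undecidable, recursively enumerable set $\mathcal H\subseteq\{2,3,\ldots\}$.

*Part 1.* Let $\mathcal C\subseteq[0,1]^2$ be defined by
$$(j^2-1)r_2-2jr_1+1\ge0,\qquad j\in\mathcal H .$$
This set contains the origin. At $r=(1/l,1/l^2)$, the left side equals $((j-l)^2-1)/l^2$, which is negative only for $j=l$. By Theorem 1, $\varphi(1/l,1/l^2)\in\mathfrak R$ exactly when $l\notin\mathcal H$.

*Part 2.* As in [7], we control a linearly growing error with exponentially decaying weights. By [17], there is an integer polynomial $Q(l,\nu)$ that has a zero $\nu\in\mathbb N^s$ exactly when $l\in\mathcal H$. Put $f_l(\nu)=Q(l,\nu)^2-1$, and let $D$ bound its degree in $\nu$ for all $l$.

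Apply Lemma 6 and Theorem 3 to
$$\Psi=u-\sum_{j=1}^s(2z_j-1)^{D+1}(u_j-u_j')-\sum_{\omega\in[0:D]^s}(2r_\omega-1)z^\omega .$$
Here $u$, $u_j$ and $u_j'$ are the unknown series, and there are $n=(D+1)^s$ outputs. The resulting instance does not depend on $l$.

Define a linear functional by $\mathcal L(z^\nu)=2^{-|\nu|}f_l(\nu)$. It converges absolutely on series with bounded coefficients. Multiplying a series by $2z_j-1$ has the effect of replacing $f_l$ by its forward difference in $\nu_j$. So $\mathcal L$ annihilates the middle term of $\Psi$, and
$$\mathcal L(\Psi)=\mathcal L(u)-\chi(r),\qquad\text{where }\ \chi(r)=\sum_\omega(2r_\omega-1)\mathcal L(z^\omega).$$

Suppose $l\notin\mathcal H$. Then $f_l\ge0$, so $\mathcal L(u)\ge0$. By part 2 of Lemma 6, every assignment satisfies
$$\chi(r)\ge-C\delta\sum_\nu(1+|\nu|)2^{-|\nu|}|f_l(\nu)| .$$
Combining this with (3) gives
$$\chi(R_1,\ldots,R_n)+C_l\Big(\sum_kR_k-J\Big)\ge0\qquad\text{on }\mathfrak R_{\mathsf{out}}. \tag{17}$$
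The constants in Lemma 6 and Theorem 3 are fixed numbers. Hence a suitable integer $C_l$ can be computed from $l$, without knowing whether $l\in\mathcal H$. After enlarging $C_l$ and clearing denominators, (17) becomes
$$\sum_{k=1}^Kw_kR_k\ge w_0, \tag{18}$$
with positive integers $w_k$ and $w_0\ge2$.

Suppose instead that $l\in\mathcal H$, and choose $\nu$ with $f_l(\nu)<0$. Polynomial division over $\mathbb Q$ gives
$$z^\nu=\sum_j(2z_j-1)^{D+1}P_j+\sum_{\omega\in[0:D]^s}c_\omega z^\omega .$$
For small $\epsilon>0$, put $u=\epsilon z^\nu$ and $r_\omega=(1+\epsilon c_\omega)/2$. Let $u_j$ and $u_j'$ be the coefficientwise positive and negative parts of $\epsilon P_j$. Then $\Psi=0$, and part 1 of Lemma 6 applies. So $\varphi(r)$ is linearly achievable. Its sum is $J$, while $\chi(r)=\mathcal L(u)<0$. It therefore violates (18).

Thus (18) holds on $\mathfrak R$ exactly when $l\notin\mathcal H$.

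*Part 3.* Start from (18). Adjoin a new basis vector $x_0$ to $\mathcal X$, and take $\mathbf 1+x_0$ as the target. List each $x_k$ exactly $w_k$ times, for $k\in[0:K]$. This list is admissible.

The scalar map with $\tau(x_0)=1$ and $\tau(\mathcal X)=0$ shows that the copies of $x_0$ satisfy (1). Hence $R^*_{\mathsf{sum}}\le R^{\mathsf{HU}}_{\mathsf{sum}}\le w_0$.

If $l\notin\mathcal H$, then (18) holds on $\mathfrak R_{\mathsf{out}}$ for the original list. Every random linear map $T$ therefore satisfies
$$\sum_{k=0}^Kw_kH(T(x_k))\ge w_0H(T(x_0))+w_0H(T(\mathbf 1))\ge w_0H(T(\mathbf 1+x_0)).$$
Lemma 2 gives $R^*_{\mathsf{sum}}=R^{\mathsf{HU}}_{\mathsf{sum}}=w_0$.

If $l\in\mathcal H$, extend a linear scheme violating (18) by $\tau(x_0)=0$. This gives $R^*_{\mathsf{sum}}<w_0$.

So $l\notin\mathcal H$ exactly when both $R^{\mathsf{HU}}_{\mathsf{sum}}=w_0$ and $R^*_{\mathsf{sum}}=R^{\mathsf{HU}}_{\mathsf{sum}}$. The first condition is decidable by exhaustive search, so the second is not.

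*Part 4.* In the instance of part 1, take $r=(1/l,1/l^2)$ with $l\ge2$. Write $\varphi_k(r)=m_k/m$ with positive integers $m_k$ and $m$. Replace each $x_k$ by $m_k$ vectors: $m_k-1$ new basis vectors, and $x_k$ minus their sum. List every vector twice, so that the new list is admissible.

If $r\in\mathcal C$, take linear schemes approaching $\varphi(r)$. By repetition, we may assume $L\to\infty$. Split each $\tau(x_k)$ into $m_k$ matrices of rank at most $\lceil\mathrm{rank}(\tau(x_k))/m_k\rceil$. Lemma 1 then gives $R^*_{\mathsf{sym}}\le1/m$ for the new instance.

Conversely, suppose $R^*_{\mathsf{sym}}\le1/m$. Lemma 2 and subadditivity of entropy give $\varphi(r)\in\mathfrak R_{\mathsf{out}}$ for the original list, so $r\in\mathcal C$ by (16). Hence $R^*_{\mathsf{sym}}\le1/m$ exactly when $l\notin\mathcal H$. ∎

## References

[1] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, pp. 1376–1387, 2024.

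[2] X. Yuan and H. Sun, "Vector linear secure aggregation," in *IEEE ISIT*, 2025. arXiv:2502.09817.

[3] L. Hu and S. Ulukus, "On the capacity region of individual key rates in vector linear secure aggregation," arXiv:2601.03241.

[4] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[5] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[6] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.

[7] R. Chen, "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

[8] "Diophantus strikes back: Undecidability of bag containment," arXiv:2612.33121.

[9] "Universal linear images of entropy and rank cones," arXiv:2612.24922.

[10] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

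[11] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, vol. 6, 1999.

[12] S. Kochen and E. P. Specker, "The problem of hidden variables in quantum mechanics," *J. Math. Mech.*, vol. 17, 1967.

[13] N. Jacobson and C. E. Rickart, "Jordan homomorphisms of rings," *Trans. Amer. Math. Soc.*, vol. 69, 1950.

[14] T. H. Chan, "A combinatorial approach to information inequalities," *Commun. Inf. Syst.*, vol. 1, 2001.

[15] A. Samorodnitsky, "Low-degree tests at large distances," in *ACM STOC*, 2007.

[16] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[17] Y. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.
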